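# Step-size thresholds for certifying extragradient iterates in strongly monotone stochastic games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven methods; Stochastic Nash games; Algorithmic stability; Lower bounds

**Abstract.** We study how accurately the residual of the $K$-th extragradient (EG) iterate can be certified from the $s$ samples that produced it. We consider unconstrained games of arbitrary dimension whose sample pseudogradients are $\mu$-strongly monotone, $\kappa$-Lipschitz and bounded along the iterates, with $\kappa\ge3\mu$ and step-size $\gamma<1/\kappa$. We find the exact step-size at which stability of order $1/s$, uniformly in $K$, is lost. We also bound from above and below the best accuracy of any certificate computed from the oracle values along the run. For large $\kappa/\mu$, the stability rate $1/s$ breaks down at $\gamma\approx 2\mu/(3\kappa^2)$, and the accuracy $s^{-1/2}$ at $\gamma\approx4\mu/(3\kappa^2)$. Both failures occur at intermediate $K$, already in two-agent zero-sum games. Potential games have analogous thresholds, of order $\sqrt{\mu/\kappa^3}$. For these games, when $\gamma\le1/(4\kappa)$, we determine the worst-case exponents of $s$ exactly.

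## 1. Introduction

When the uncertainty in a stochastic Nash game is known only through $s$ samples, the agents can run an equilibrium seeking algorithm on the sample average of the pseudogradient. The resulting iterate depends on the data, so its empirical residual may underestimate the true one. A certificate has to account for this difference.

Fabiani and Franci (2026a) address this problem for the EG method (Korpelevich, 1976) in strongly monotone games, following their analysis of forward-backward schemes (Fabiani & Franci, 2026b). Their key lemma gives uniform stability of order $1/s$, for any number $K$ of iterations, when $\gamma\in(0,2\mu/\kappa^2)$ satisfies an additional contraction condition. That condition turns out to be infeasible (Remark 2). One might still expect the conclusion to hold on the whole interval. Indeed, the plain forward step is stable there (Farnia & Ozdaglar, 2021; Zhao et al., 2024), and for every $\gamma<1/\kappa$ EG converges linearly to a limit with stability of order $1/s$.

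We show that this expectation is false, and establish how far the result can be extended. The answer depends on two numbers: a factor $\Lambda$ by which one EG step can separate two runs, and the factor $r=1-\gamma\mu+\gamma^2\mu^2$ by which it contracts a linear mode of slope $\mu$. For $\kappa\ge3\mu$, $\gamma<1/\kappa$ and unrestricted dimension, we prove the following.

1. Stability of order $1/s$ holds uniformly in $K$ if $\Lambda<1$, and fails if $\Lambda>1$.
2. If $\Lambda>1$, every certificate computed from the oracle values along the run has worst-case error at least of order $s^{-1/2}+\min\{\Lambda^K/s,r^K\}$, up to a factor $e^{-\eta K}$ in the second term for any fixed $\eta>0$. An explicit certificate gives an upper bound of the same form, with a rate $\bar r\ge r$ in place of $r$.
3. For potential games with $\Lambda>1$ and $\gamma\le1/(4\kappa)$ we have $\bar r=r$, so the exponents match. For general games a gap remains, which is small when $\gamma\mu$ is small and $\gamma\kappa$ is bounded away from one (Section 4).

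Table 1 summarizes the resulting thresholds.

**Table 1.** Thresholds for fixed $\alpha$ and large $\kappa/\mu$. Each property fails when its inequality is strictly reversed. Past the first threshold, the worst-case stability behaves as $s^{-\theta}$ and the best accuracy as $s^{-\min\{1/2,\theta\}}$. The last column gives the common limit of our two bounds on $\theta$ as $\kappa/\mu\to\infty$.

| Games | Step-size $\gamma$ | Stability $1/s$ for all $K$ | Accuracy $s^{-1/2}$ for all $K$ | $\theta$ |
|---|---|---|---|---|
| General, or zero-sum | $\alpha\mu/\kappa^2$ | $\alpha<2/3$ | $\alpha<4/3$ | $2/(3\alpha)$ |
| Potential | $\alpha\sqrt{\mu/\kappa^3}$ | $\alpha<4$ | $\alpha<4\sqrt2$ | $16/\alpha^2$ |

Among the closest works, Martin et al. (2026) show that surrogate losses can give inconsistent certificates, and obtain consistent ones for Davis–Yin splitting, whose iteration is nonexpansive. Gorbunov et al. (2022) show that one EG step can be expansive, while Boob and Guzmán (2021) derive stability upper bounds from approximate nonexpansiveness. Attia and Koren (2021) prove exponential instability of Nesterov's method on convex functions, leaving the strongly convex case aside. We borrow their idea of prescribing Hessians along a trajectory. The use of nearly orthogonal vectors, and of iterates that encode the dataset, comes from lower bounds in nonsmooth stochastic convex optimization (Amir et al., 2021; Feldman, 2016; Schliserman et al., 2024). Here these devices must preserve the given $\mu$ and $\kappa$ while losing almost nothing in either exponential rate. This is what makes the stability threshold exact.

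### 1.1. Algorithmic stability notions and results

Let $\mathcal D_s=(\xi^{(1)},\dots,\xi^{(s)})$ consist of iid samples from a distribution $\mathbb P$ on $\Xi$. A measurable map $A:\Xi^s\to\mathcal X\subseteq\mathbb R^n$ has *argument stability* $\beta$ if replacing one sample moves its output by at most $\beta$. This implies uniform stability in the sense of Bousquet and Elisseeff (2002) for every Lipschitz loss. We need a vector version of the second-moment bound of Feldman and Vondrák (2018).

**Lemma 1.** *Let $O(\cdot,\xi)$ be $\kappa$-Lipschitz and bounded by $M$ on $\mathcal X$ for every $\xi$, and set $Z(x,\xi)=O(x,\xi)-\mathbb E_{\mathbb P}[O(x,\cdot)]$. If $A$ has argument stability $\beta$, then*

$$\Big(\mathbb E\Big\|\frac1s\sum_{i=1}^sZ(A(\mathcal D_s),\xi^{(i)})\Big\|^2\Big)^{1/2}\le \frac M{\sqrt s}+4\kappa\beta .$$

*Proof.* Let $A_i$ be the output when sample $i$ is replaced by a fixed element of $\Xi$, and $A_{ij}$ the output when samples $i$ and $j$ both are. Set $Z_i=Z(A_i,\xi^{(i)})$ and $Z_{ij}=Z(A_{ij},\xi^{(i)})$. Since $Z(\cdot,\xi)$ is $2\kappa$-Lipschitz, the average in the statement is within $2\kappa\beta$ of $\frac1s\sum_iZ_i$.

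For $i\ne j$, integrating over $\xi^{(j)}$ or $\xi^{(i)}$ shows that $\langle Z_{ij},Z_j\rangle$, $\langle Z_i,Z_{ji}\rangle$ and $\langle Z_{ij},Z_{ji}\rangle$ have mean zero. Hence

$$\mathbb E\langle Z_i,Z_j\rangle=\mathbb E\langle Z_i-Z_{ij},Z_j-Z_{ji}\rangle\le4\kappa^2\beta^2 .$$

Together with $\mathbb E\|Z_i\|^2\le M^2$, this gives the claim. □

### 1.2. Notation and operator-theoretic definitions

For $0<m<h$, let $\mathcal M(m,h)$ be the class of $m$-strongly monotone, $h$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary. Let $\mathcal P(m,h)$ be its subclass of gradient maps. For $G\in\mathcal P(m,h)$, the map $G-\frac{h+m}2I$ is $\frac{h-m}2$-Lipschitz. Following the scaled relative graph approach (Ryu et al., 2022), we attach to the two classes the planar sets

$$\mathcal S_{\mathcal M}=\{a\in\mathbb C:\operatorname{Re}a\ge m,\ |a|\le h\},\qquad \mathcal S_{\mathcal P}=\Big\{a\in\mathbb C:\Big|a-\frac{h+m}2\Big|\le\frac{h-m}2\Big\}.$$

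We identify $(u,v)\in\mathbb R^{2d}$ with $w=u+\mathrm iv\in\mathbb C^d$, keeping the real inner product, and write $w^*$ for the conjugate. The symbol $\asymp$ denotes equality up to constant factors. Constants may depend on $\mu,\kappa,\gamma,M$ and on the tolerances $\delta,\eta$ below, but never on $s$, $K$ or $n$.

## 2. Problem formulation

We first specify the games and then define the accuracy of a certificate.

### 2.1. Stochastic Nash equilibrium problems

Each agent $i$ minimizes $\mathbb E_{\mathbb P}[f_i(x_i,x_{-i},\xi)]$ over $x_i\in\mathbb R^{n_i}$. The oracle $O(x,\xi)=\operatorname{col}((\nabla_{x_i}f_i(x,\xi))_i)$ is a Borel map. The true and empirical pseudogradients are

$$\mathbb B(x)=\mathbb E_{\mathbb P}[O(x,\xi)],\qquad \hat B_s(x)=\frac1s\sum_{j=1}^sO(x,\xi^{(j)}).$$

As in Fabiani and Franci (2026a), $x$ is an $\varepsilon$-equilibrium if $\|\mathbb B(x)\|\le\varepsilon$. From a deterministic $x^0$, the agents iterate

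$$y^k=x^k-\gamma\hat B_s(x^k),\qquad x^{k+1}=x^k-\gamma\hat B_s(y^k).\tag{1}$$

**Standing Assumption 1.** *The parameters satisfy $\kappa\ge3\mu>0$ and $0<\gamma<1/\kappa$.*

We write $m=\gamma\mu<1/3$ and $h=\gamma\kappa<1$. Two cases are treated in parallel: general games (*case $\mathcal M$*) and potential games (*case $\mathcal P$*).

**Standing Assumption 2.** *For every $\xi\in\Xi$:*

*(i) $O(\cdot,\xi)$ belongs to $\mathcal M(\mu,\kappa)$ or $\mathcal P(\mu,\kappa)$, according to the case;*

*(ii) $\|O(\cdot,\xi)\|\le M$ on a compact convex set $\mathcal X$ containing the zero $x^\star$ of $\mathbb B$ and all points generated by (1) from any dataset.*

A game, together with its initial point, is *admissible* if it meets these conditions.

**Remark 1.** Fabiani and Franci (2026a) impose strong monotonicity, Lipschitz continuity and boundedness on an operator into which the constraints have been absorbed by a barrier. We take these operator properties as the starting point. Like their numerical example, our examples have no constraints.

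### 2.2. Certificates with limited data availability

The worst-case argument stability of EG is

$$\beta(s,K)=\sup\|x^K(\mathcal D_s)-x^K(\mathcal D_s')\|,$$

where the supremum is over admissible games and pairs of datasets differing in one sample.

The *record* of a run consists of $\mathcal D_s$, the points $x^0,y^0,\dots,y^{K-1},x^K$, and all individual values $O(\cdot,\xi^{(j)})$ at these points.

**Definition 1.** Fix $\delta\in(0,1/4]$. A *certificate* is a measurable function $\varepsilon$ of the record and of $\mu,\kappa,\gamma,M,\delta$. It has *accuracy* $E$ if every admissible game satisfies

$$\mathbb P^s\big\{\|\mathbb B(x^K)\|\le\varepsilon\le\|\mathbb B(x^K)\|+E\big\}\ge1-\delta.\tag{2}$$

We denote by $\mathcal E(s,K)$ the infimum of the accuracies of all certificates.

The definition covers any bound built from the empirical average of a loss depending on $(x^K,O(x^K,\xi))$, which is the form used by Fabiani and Franci (2026a). It excludes procedures that use held-out samples or query the oracle away from the run.

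## 3. The limits of certification for the extragradient method

We first bound how fast two EG runs can separate and how fast each converges. We then construct games in which both effects occur together, and deduce our main result.

### 3.1. Expansion and convergence of the extragradient method

With $\mathcal S$ equal to $\mathcal S_{\mathcal M}$ or $\mathcal S_{\mathcal P}$ according to the case, define

$$\Lambda=\max_{a,b\in\mathcal S}|1-a(1-b)|.\tag{3}$$

**Lemma 2.** *For $G$ in the relevant class with parameters $(m,h)$, the map $I-G\circ(I-G)$ is $\Lambda$-Lipschitz. In case $\mathcal M$,*

$$\Lambda^2=1-2m+3h^2-2mh^2+h^4,\tag{4}$$

*and $\Lambda-1$ has the sign of $\gamma-\gamma^\star$, where $\gamma^\star\in(2\mu/(3\kappa^2),\mu/\kappa^2)$ is the unique positive solution of*

$$\gamma\kappa^2(3+\gamma^2\kappa^2)=2\mu(1+\gamma^2\kappa^2).$$

*Proof.* Take $x\ne x'$, and set $y=x-G(x)$, $y'=x'-G(x')$ and $g=G(y)-G(y')$. After scaling, identify a plane containing $x-x'$ and $y-y'$ with $\mathbb C$ so that $x-x'=1$. Then $y-y'=1-b$ with $b\in\mathcal S$.

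Rotate the component of $g$ orthogonal to $y-y'$ into this plane, in the direction that minimizes $\langle g,x-x'\rangle$. This preserves $\|g\|$ and $\langle g,y-y'\rangle$, and does not decrease $\|x-x'-g\|$. The rotated vector equals $a(1-b)$ with $a\in\mathcal S$, which proves the Lipschitz bound.

In case $\mathcal M$, every term of

$$|1-a(1-b)|^2=1-2\operatorname{Re}a+2\operatorname{Re}(ab)+|a|^2(1-2\operatorname{Re}b+|b|^2)$$

is maximized at $a=b^*=m+\mathrm i\sqrt{h^2-m^2}$, giving (4). Thus $\Lambda-1$ has the sign of $h(3+h^2)/(1+h^2)-2\mu/\kappa$. As a function of $h$, this has derivative $(3+h^4)/(1+h^2)^2>0$. It is negative at $h=2\mu/(3\kappa)$ and positive at $h=\mu/\kappa$. □

**Remark 2.** Lemma 3 and Theorem 1 of Fabiani and Franci (2026a) require $\tau=(1+h)\rho+h<1$, where $\rho^2=1-2m+h^2$. This is impossible for $h\ge1$. For $h<1$, the necessary relation $\mu\le\kappa$ gives $\rho\ge1-h$, so $\tau\ge1+h-h^2>1$. The numerical study in their appendix draws $\mu$ and $\kappa$ independently, and therefore includes pairs with $\mu>\kappa$. Formula (4), which also reads $\Lambda^2=(1+h^2)\rho^2+h^2$, supplies a feasible replacement.

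For convergence, set

$$r=1-m+m^2,\qquad \bar r=\begin{cases}r,&\text{in case }\mathcal P\text{ with }h\le\frac14,\ m\le\frac1{100},\\[2pt] \Big(1-\dfrac{2m(1-h^2)}{2m+1-h^2}\Big)^{1/2},&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $\hat x$ be the zero of $\hat B_s$. Then $\|x^k-\hat x\|$ is nonincreasing, and $\|x^k-\hat x\|\le\sqrt2\,\bar r^k\|x^0-\hat x\|$.*

*Proof.* Put $\hat x=0$ and $G=\gamma\hat B_s$, and let $x,y,x_+$ be the points of one step. The classical argument (cf. Tseng, 1995) gives

$$\begin{aligned}\|x_+\|^2&=\|x\|^2-2\langle G(y),y\rangle+\|G(x)-G(y)\|^2-\|x-y\|^2\\&\le\|x\|^2-2m\|y\|^2-(1-h^2)\|x-y\|^2 .\end{aligned}$$

Maximizing over $y$ proves monotonicity and the bound with the second value of $\bar r$.

For the first value, write $G=mI+\nabla\phi$, where $\phi$ is convex with $\frac14$-Lipschitz gradient, $\phi(0)=0$ and $\nabla\phi(0)=0$. For all $p,p'$ we have (Nesterov, 2004, Th. 2.1.5)

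$$\phi(p)\ge\phi(p')+\langle\nabla\phi(p'),p-p'\rangle+2\|\nabla\phi(p)-\nabla\phi(p')\|^2.\tag{5}$$

Let $a,b,a_+$ be the gradients of $\phi$ at $x,y,x_+$. Then $y=(1-m)x-a$ and $x_+=rx+ma-b$. Applying (5) with one point at the origin gives

$$\phi(x)\ge2\|a\|^2,\qquad\phi(y)\ge2\|b\|^2,\qquad\langle b,y\rangle\ge\phi(y)+2\|b\|^2 .$$

Since $\langle a,x\rangle\ge0$ and $m\le1/100$,

$$\begin{aligned}\|x_+\|^2-r^2\|x\|^2&=2rm\langle a,x\rangle-\tfrac{2r}{1-m}\langle b,y+a\rangle+\|ma-b\|^2\\&\le2m\langle a,x\rangle-2\phi(y)-3\|b\|^2+2.03\|a\|\|b\|+m^2\|a\|^2.\end{aligned}$$

Let $\omega=m(3-4m)/r\in[2m/r^2,3m]$, so that

$$3x+y-4x_+=\omega x_++(4+\omega)b-(1+4m+\omega m)a .$$

Add three times (5) at $(p,p')=(x,x_+)$ to (5) at $(y,x_+)$, and drop the term $6\|a-a_+\|^2$. This yields

$$\begin{aligned}4\phi(x_+)+\omega\langle a_+,x_+\rangle\le{}&3\phi(x)+\phi(y)-2\|a_+\|^2-2\|b\|^2\\&+0.03\|a_+\|\|b\|+1.05\|a_+\|\|a\|.\end{aligned}$$

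Define $V(x)=\|x\|^2+4\phi(x)+\omega\langle\nabla\phi(x),x\rangle$. Summing the two estimates and using $4r^2-3\ge0.92$, we obtain

$$\begin{aligned}V(x_+)-r^2V(x)\le{}&-1.8\|a\|^2-7\|b\|^2-2\|a_+\|^2\\&+2.03\|a\|\|b\|+0.03\|a_+\|\|b\|+1.05\|a_+\|\|a\|.\end{aligned}$$

Bounding each product by half the sum of the squares shows that the right-hand side is nonpositive. Finally, $\|x\|^2\le V(x)\le2\|x\|^2$. □

The example $G=mI$ shows that $\bar r\ge r$, and that the rate $r$ in the first case is optimal.

### 3.2. Two games with the same record

For $\Xi=\{1,\dots,L\}$, the *histogram* $H\in\mathbb R^L$ of a dataset is its vector of empirical frequencies.

**Theorem 1.** *Suppose $\Lambda>1$ and fix $\eta\in(0,1/2]$. There are constants $c,C,J>0$ such that, for all $s\ge1$ and $K>J$, there exist a number*

$$\varrho\ge c\,e^{-\eta K}\min\{\Lambda^K/s,\ r^K\}$$

*and two admissible two-agent games with the following properties. The games have dimension $n\le Cs$ and share $x^0$ and the uniform distribution on $\{1,\dots,L\}$, where $L\ge s$. They are zero-sum in case $\mathcal M$, and the agents have a common cost in case $\mathcal P$. With $\mathbb B_0,\mathbb B_1$ denoting their pseudogradients:*

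*(i) every dataset produces the same record in both games;*

*(ii) datasets with different histograms produce outputs $x^K$ at distance at least $\gamma\varrho$;*

*(iii) for every dataset, with histogram $H$,*

$$\max\{\|\hat B_s(x^K)\|,\|\mathbb B_0(x^K)\|\}\le\varrho+M\|H\|,\qquad\|\mathbb B_1(x^K)\|\ge(1-\eta)\frac\kappa\mu\varrho .$$

The strategy $x=(t,z,w)$ will have three parts. The scalar *clock* $t$ lets the oracle distinguish the points $x^k$ from the points $y^k$. The *counter* $z\in\mathbb R^L$ receives the histogram in the first half-step. The *register* $w\in\mathbb C^d$ then stores a codeword for the histogram, of size $O(1/s)$, which EG amplifies by almost $\Lambda$ per step. At the end, the second game responds strongly to that codeword, but only on samples absent from the dataset.

*Proof.* **Step 1: slack.** Let $\eta_1=\eta/4$. For $\sigma>0$, put $m_1=m+\sigma$ and $h_1=h-\sigma$, and let $\mathcal S_1,\Lambda_1,r_1$ be the corresponding versions of $\mathcal S,\Lambda,r$. By continuity, we can fix $\sigma$ so that

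$$m_1<\tfrac13,\quad\Lambda_1>1,\quad\Lambda_1\ge e^{-\eta}\Lambda,\quad r_1\ge e^{-\eta}r,\quad \frac{h_1}{m_1}\ge(1-\eta_1)\frac\kappa\mu .$$

Choose $a,b\in\mathcal S_1$ such that $\lambda=1-a(1-b)$ has modulus $\Lambda_1$. Set

$$\nu=\min\{h_1,\tfrac12\}>m_1,\qquad c_0=\min\{m_1^2,\ 1-m_1-r_1^2\}.$$

Here $c_0>0$, because $1-m_1-r_1^2=m_1(1-3m_1+2m_1^2-m_1^3)$.

**Step 2: the clock.** Write $K=P+J$ with $P\ge1$, where the constant integer $J\ge1$ is fixed in Step 3. Define

$$T=\min\{1,(\Lambda_1/r_1)^P/s\}\in[1/s,1],\qquad\Delta=c_0Tr_1^P,\qquad\bar t=(1-m_1)Tr_1^P,$$

$$g(t)=\min\{m_1t,\ m_1\bar t+\nu(t-\bar t)\}.$$

Consider the scalar iteration $\tilde t^k=t^k-g(t^k)$, $t^{k+1}=t^k-g(\tilde t^k)$, with $t^0=T$. Since $g(t)=m_1t$ for $t\ge\bar t$, we have $t^k=Tr_1^k$ for $k\le P+1$ and $\tilde t^k=(1-m_1)t^k$ for $k\le P$. Therefore

$$t^0>t^1>\tilde t^0>t^2>\tilde t^1>\dots>t^{P+1}>\tilde t^P.\tag{6}$$

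The consecutive gaps are $m_1(1-m_1)T$, $m_1^2t^k$ or $(1-m_1-r_1^2)t^k$, with $k\le P$. All are at least $\Delta$, and the two adjacent to $\tilde t^0$ are at least $c_0T\ge c_0/s$.

The zero of $g$ is $t_\infty=(1-m_1/\nu)\bar t<\bar t$. As $g$ is increasing with slope at most $1/2$, we have $t_\infty<\tilde t^k<t^{k+1}<t^k$ for all $k$, and $t^k\to t_\infty$. In particular, all clock values not listed in (6) are below $t^{P+1}$.

The sequence $(t^{P+j}/(Tr_1^P))_{j\ge0}$ depends only on $m_1$ and $\nu$. Once $t^k\le\bar t$, each step multiplies $g(t^k)$ by $r_\nu=1-\nu+\nu^2<r_1$. Hence, for some $C_1=C_1(m_1,\nu)$,

$$0<g(t^{P+j})\le C_1Tr_1^Pr_\nu^j\qquad(j\ge0).\tag{7}$$

**Step 3: scales and codewords.** Let $\epsilon_0=\sigma/(3C_0)$, where $C_0\ge1$ is the absolute constant appearing in Step 4. Set

$$R=\epsilon_0e^{-1/(2\epsilon_0)}\Delta,\qquad W=\frac R{2\Lambda_1},\qquad\zeta_k=\frac{R}{2\Lambda_1^P}\lambda^{k-1}.$$

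Then $|\zeta_P|=W$ and $0<\zeta_1\le\epsilon_0c_0/s$. Moreover,

$$W=c_1Tr_1^P=c_1\min\{\Lambda_1^P/s,\ r_1^P\},\tag{8}$$

where $c_1>0$ is independent of $s$, $P$ and $J$. Fix $J\ge1$ such that $C_1r_\nu^J\le\eta_1m_1c_1r_1^J$. By (7),

$$g(t^K)\le\eta_1m_1r_1^JW.\tag{9}$$

Let $L=\lceil s/\eta_1\rceil$, $\vartheta=\eta_1r_1^J/2$ and $d=\lceil6L/\vartheta^2\rceil$. There are at most $\binom{L+s-1}s\le4^L$ histograms. We assign to them unit vectors $e_H\in\mathbb R^d$ with

$$|\langle e_H,e_{H'}\rangle|\le\vartheta\qquad(H\ne H').\tag{10}$$

Such vectors exist: by Hoeffding's inequality and a union bound, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate (10) with probability at most $16^Le^{-d\vartheta^2/2}<1$. The dimension is $n=1+L+2d\le Cs$.

**Step 4: the costs.** Write $w=u+\mathrm iv$. Let $\varsigma=-1$ in case $\mathcal M$ and $\varsigma=1$ in case $\mathcal P$. Let $\Sigma$ multiply the $v$-coordinates by $\varsigma$ and fix all others. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

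*Writing.* With $y_H=(\tilde t^0,H,0)$, define

$$f_{\rm wr}(x)=-\zeta_1\sum_H\langle e_H,u\rangle\,\chi\big(s\|x-y_H\|/c_0\big).$$

The summands are supported in balls of radius $c_0/(2s)$. These are disjoint, since distinct histograms are at least $\sqrt2/s$ apart. On each ball $\|u\|\le c_0/s$, so for a sufficiently large absolute constant $C_0$,

$$\|\nabla^2f_{\rm wr}\|\le C_0\zeta_1s/c_0\le C_0\epsilon_0.\tag{11}$$

*Gates.* Let $\psi(w)=\chi(\epsilon_0\ln(\|w\|/R))$, with $\psi(0)=1$. It equals $1$ on a neighbourhood of $\{\|w\|\le R\}$ and vanishes for $\|w\|\ge\epsilon_0\Delta$. With $\mathcal T=\{t^k,\tilde t^k:1\le k\le P-1\}$, define

$$\pi_{t'}(t,w)=\chi\Big(\frac{|t-t'|}\Delta\Big)\psi(w)\quad(t'\in\mathcal T),\qquad\pi_{\rm out}(t,w)=\chi\Big(\frac{t-t^{P+1}}\Delta\Big)\psi(w).$$

By (6), at each point at most one gate has a nonzero value or derivative. Enlarging $C_0$ if necessary, every gate $\pi$ satisfies

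$$\|w\|\|\nabla\pi\|+\|w\|^2\|\nabla^2\pi\|\le C_0\epsilon_0.\tag{12}$$

Indeed, the gradient and Hessian of $\epsilon_0\ln\|w\|$ have norms $\epsilon_0/\|w\|$ and $\epsilon_0/\|w\|^2$. Each derivative in $t$ contributes a factor $1/\Delta$, which is at most $\epsilon_0/\|w\|$ on the support of $\psi$.

*Amplification.* For $\omega\in\mathcal S_1$ and $\zeta\in\mathbb C\setminus\{0\}$, define the real-linear map

$$A_{\omega,\zeta}w=\begin{cases}\omega w,&\text{in case }\mathcal M,\\ \frac{h_1+m_1}2w+\big(\omega-\frac{h_1+m_1}2\big)\frac\zeta{\zeta^*}w^*,&\text{in case }\mathcal P.\end{cases}$$

In both cases $A_{\omega,\zeta}\in\mathcal M(m_1,h_1)$ and $\Sigma A_{\omega,\zeta}$ is symmetric. For the second case, note that $w\mapsto qw^*$ is symmetric with eigenvalues $\pm|q|$ for every $q\in\mathbb C$. Moreover, $A_{\omega,\zeta}(\zeta e)=\omega\zeta e$ for all $e\in\mathbb R^d$. Put

$$A_{t^k}=A_{b,\zeta_k},\qquad A_{\tilde t^k}=A_{a,(1-b)\zeta_k},\qquad p_{t'}(w)=\tfrac12\langle\Sigma(A_{t'}-m_1I)w,w\rangle .$$

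*Reading.* Let $\Pi_\xi$ be the projection onto $\mathcal Z_\xi=\operatorname{conv}\{\pm We_H:H_\xi>0\}$, and set

$$p^{\rm out}_\xi(w)=\frac{h_1-m_1}2\big(\operatorname{dist}^2(u,\mathcal Z_\xi)+\varsigma\operatorname{dist}^2(v,\mathcal Z_\xi)\big).$$

Then

$$m_1w+\Sigma\nabla p^{\rm out}_\xi(w)=h_1w-(h_1-m_1)(\Pi_\xi u+\mathrm i\,\Pi_\xi v).\tag{13}$$

This map belongs to $\mathcal M(m_1,h_1)$, because $I-\Pi_\xi$ is monotone and nonexpansive.

*The games.* For $\iota\in\{0,1\}$, define

$$\begin{aligned}F_\iota(x,\xi)={}&\int_0^tg+\frac{m_1}2\|z\|^2-z_\xi+\frac{m_1}2(\|u\|^2+\varsigma\|v\|^2)\\&+f_{\rm wr}(x)+\sum_{t'\in\mathcal T}\pi_{t'}p_{t'}+\iota\,\pi_{\rm out}\,p_\xi^{\rm out}.\end{aligned}$$

The first agent controls $(t,z,u)$ and has cost $F_\iota/\gamma$. The second controls $v$ and has cost $\varsigma F_\iota/\gamma$. Thus $\gamma O_\iota=\Sigma\nabla F_\iota$. The initial point is $x^0=(T,0,0)$.

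**Step 5: the operator conditions.** Each function $p$ multiplying a gate satisfies $\|\nabla p(w)\|\le\|w\|$ and $|p(w)|\le\|w\|^2/2$. The map $\gamma O_\iota(\cdot,\xi)$ is locally Lipschitz. Almost everywhere its Jacobian is

$$\operatorname{diag}\big(g'(t),\ m_1I,\ m_1I+\pi\,\Sigma\nabla^2p\big)+N,$$

where $\pi p$ is the only gated term active at that point, if any. The last diagonal block is a convex combination of $m_1I$ and $m_1I+\Sigma\nabla^2p$. Hence the block-diagonal matrix belongs to $\mathcal M(m_1,h_1)$. By (11) and (12), the remainder satisfies

$$\|N\|\le\|\nabla^2f_{\rm wr}\|+2\|\nabla\pi\|\|\nabla p\|+|p|\|\nabla^2\pi\|\le3C_0\epsilon_0=\sigma .$$

The Jacobian therefore lies in $\mathcal M(m,h)$ almost everywhere. Mollifying and integrating along segments gives $\gamma O_\iota(\cdot,\xi)\in\mathcal M(m,h)$. In case $\mathcal P$ this map is also a gradient. Standing Assumption 2(i) follows, as does convexity of each cost in the agent's own variable.

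**Step 6: the run.** Fix a dataset with histogram $H$. We check by induction that every cutoff is locally constant at each visited point. Consequently, the clock follows Step 2 and the counter follows EG for the map $z\mapsto m_1z-H$, so that $z^k=(1-r_1^k)H/m_1$.

- The first half-step gives $y^0=y_H$. There $\nabla f_{\rm wr}$ has $u$-component $-\zeta_1e_H$ and no other component, so $w^1=\zeta_1e_H$. Every other clock value is at least $c_0/s$ away from $\tilde t^0$, so $f_{\rm wr}$ vanishes near all other visited points.
- Let $1\le k\le P-1$ and $w^k=\zeta_ke_H$. The register component of $\gamma O_\iota(x^k,\xi)$ is $bw^k$, so the register of $y^k$ is $(1-b)w^k$. The register component of $\gamma O_\iota(y^k,\xi)$ is then $a(1-b)w^k$, so $w^{k+1}=\zeta_{k+1}e_H$. All these registers have norm at most $2W\le R$.
- No gate is active at $x^P$, and only $\pi_{\rm out}$ is active afterwards. For a sample $\xi$ in the dataset, $\mathcal Z_\xi$ contains the segment $[-W,W]e_H$. Hence $p_\xi^{\rm out}$ and its gradient vanish at $\zeta e_H$ whenever $|\zeta|\le W$. The register thus follows EG for $m_1I$, remains of this form, and satisfies $w^{P+j}=r_1^j\zeta_Pe_H$.

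The term multiplied by $\iota$ contributes to no oracle value in the record, which proves (i). We also obtain $\|w^K\|=r_1^JW$. Define

$$\varrho=(1+\eta_1)m_1r_1^JW/\gamma .$$

By (8) and Step 1, $\varrho$ has the stated lower bound. By (10), $\|e_H-e_{H'}\|\ge1$ for $H\ne H'$. The corresponding outputs are therefore at least $r_1^JW\ge\gamma\varrho$ apart, which proves (ii).

**Step 7: the residuals.** In both $\gamma\hat B_s(x^K)$ and $\gamma\mathbb B_0(x^K)$, the clock and register components are $g(t^K)$ and $m_1w^K$. By (9), their norms sum to at most $\gamma\varrho$. The counter components are $-r_1^KH$ and $(1-r_1^K)H-\mathbf 1/L$, respectively. Both have norm at most $\|H\|$: the second is a convex combination of $H-\mathbf 1/L$ and $-\mathbf 1/L$, whose squared norms sum to $\|H\|^2$. So both residuals are at most $\varrho+\|H\|/\gamma$.

Now consider the component of (13) at $w^K$ in the direction $w^K/\|w^K\|$. If $\xi$ is in the dataset, it equals $m_1\|w^K\|\ge0$. Otherwise, (10) gives $|\langle q,e_H\rangle|\le\vartheta W$ for every $q\in\mathcal Z_\xi$, and the component is at least

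$$h_1(\|w^K\|-2\vartheta W)=(1-\eta_1)h_1\|w^K\|.$$

The second alternative has probability at least $1-s/L\ge1-\eta_1$. Therefore

$$\|\mathbb B_1(x^K)\|\ge(1-\eta_1)^2\frac{h_1\|w^K\|}\gamma\ge(1-\eta_1)^4\frac\kappa\mu\varrho\ge(1-\eta)\frac\kappa\mu\varrho .$$

**Step 8: normalization.** We have $\|O_\iota(x^0,\xi)\|\le2/\gamma$, so the true and empirical zeros lie within $2/m$ of $x^0$. By Lemma 3 and $\|y^k-\hat x\|\le2\|x^k-\hat x\|$, every run stays in the ball $\mathcal X$ of radius $6/m$ around $x^0$. On this ball, $\|O_\iota\|\le(2+6\kappa/\mu)/\gamma$.

Let $\ell=\gamma M/(2+6\kappa/\mu)$, and replace $O_\iota(x,\xi)$ by $\ell O_\iota(x/\ell,\xi)$, $x^0$ by $\ell x^0$, and $\varrho$ by $\ell\varrho$. This preserves $\mu$ and $\kappa$ and multiplies all iterates and residuals by $\ell$. Standing Assumption 2(ii) now holds, and (iii) follows because $\ell/\gamma\le M$. □

### 3.3. The best accuracy of a certificate

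We can now bound $\beta$ and $\mathcal E$ from both sides.

**Theorem 2.** *In either case $\mathcal M$ or $\mathcal P$, the following hold for all $s,K\ge1$.*

*(i) If $\Lambda<1$, then $\beta(s,K)\asymp1/s$. If $\Lambda=1$, then $\beta(s,K)\le C\ln(2s)/s$. In both situations, $\mathcal E(s,K)\asymp s^{-1/2}$.*

*(ii) If $\Lambda>1$, then for every $\eta>0$ there are $c,C>0$ such that*

$$c\Big(\frac1s+e^{-\eta K}\min\Big\{\frac{\Lambda^K}s,r^K\Big\}\Big)\le\beta(s,K)\le C\Big(\frac1s+\min\Big\{\frac{\Lambda^K}s,\bar r^K\Big\}\Big),$$

$$c\Big(\frac1{\sqrt s}+e^{-\eta K}\min\Big\{\frac{\Lambda^K}s,r^K\Big\}\Big)\le\mathcal E(s,K)\le C\Big(\frac1{\sqrt s}+\min\Big\{\frac{\Lambda^K}s,\bar r^K\Big\}\Big).$$

*The upper bounds on $\mathcal E$ are achieved by the certificate*

$$\varepsilon=\|\hat B_s(x^K)\|+\frac{M/\sqrt s+4\kappa\bar\beta}{\sqrt\delta},\qquad\bar\beta=\min\Big\{\frac{2\gamma(1+h)M}s\sum_{k=0}^{K-1}\Lambda^k,\ \frac M\mu\Big(\frac2s+3\bar r^K\Big)\Big\}.\tag{14}$$

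*Proof.* *Upper bounds.* The empirical operators of two neighbouring datasets differ by at most $2M/s$ on $\mathcal X$. Their EG maps therefore differ by at most $2\gamma(1+h)M/s$ at each iterate of either run. Lemma 2 and induction give the first bound in $\bar\beta$.

By strong monotonicity, the two empirical zeros are within $2M/(\mu s)$ of each other and within $M/\mu$ of $x^0$. Lemma 3 then gives the second bound, so $\beta(s,K)\le\bar\beta$.

By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,

$$\|\mathbb B(x^K)-\hat B_s(x^K)\|\le(M/\sqrt s+4\kappa\bar\beta)/\sqrt\delta .$$

Thus (14) has accuracy twice this quantity. All the stated upper bounds follow.

*Baseline lower bounds.* Take $O(x,\xi)=\mu x+M\xi/2$ on $\mathbb R$, with $\xi\in\{\pm1\}$ and $x^0=0$. This is admissible in both cases, with $\mathcal X=[-M/(2\mu),M/(2\mu)]$. Flipping one sample moves $x^K$ by $(1-r^K)M/(\mu s)$, so $\beta\ge c/s$.

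Next, consider the three laws with $\mathbb E\xi\in\{0,\pm p\}$, where $p=1/(10\sqrt s)$. The record is the same function of the dataset under all three. By Pinsker's inequality, the biased product laws are within $\sqrt{sp^2/2}<1/10$ of the symmetric one in total variation. Since $3\delta+2/10<1$, some dataset belongs to all three events in (2). Its three true residuals $|\mu x^K+jMp/2|$, $j\in\{0,\pm1\}$, span an interval of length at least $Mp/2$. Hence

$$\mathcal E(s,K)\ge\frac M{20\sqrt s}.\tag{15}$$

*Lower bounds for $\Lambda>1$.* We may assume $\eta\le1/2$. For $K\le J$, the baseline bounds suffice because $\Lambda^K/s\le\Lambda^J/s$. For $K>J$, take the games of Theorem 1. Part (ii) of that theorem gives $\beta\ge\gamma\varrho$.

Since $\mathbb E\|H\|^2\le1/s+1/L\le2/s$, we have

$$\mathbb P^s\{\|H\|\le3/\sqrt s\}\ge7/9.\tag{16}$$

As $2\delta+2/9<1$, some dataset belongs to this event and to the event in (2) for both games. On that dataset the certificate takes the same value in both games. Using $\kappa\ge3\mu$,

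$$\mathcal E(s,K)\ge\Big((1-\eta)\frac\kappa\mu-1\Big)\varrho-\frac{3M}{\sqrt s}\ge\frac\varrho2-\frac{3M}{\sqrt s}.$$

Adding sixty times (15) gives $61\,\mathcal E(s,K)\ge\varrho/2$. Together with the baseline bounds, this proves (ii). □

For guarantees that must hold for every number of iterations, the relevant exponents when $\Lambda>1$ are

$$\theta_-=\frac{\ln(1/\bar r)}{\ln(\Lambda/\bar r)}\ \le\ \theta_+=\frac{\ln(1/r)}{\ln(\Lambda/r)}\ <1 .$$

**Corollary 1.** *Suppose $\Lambda>1$. As $s\to\infty$,*

$$s^{-\theta_+-o(1)}\le\sup_K\beta(s,K)\le Cs^{-\theta_-},$$

$$s^{-\min\{1/2,\theta_+\}-o(1)}\le\sup_K\mathcal E(s,K)\le Cs^{-\min\{1/2,\theta_-\}}.$$

*In case $\mathcal P$ with $\gamma\le1/(4\kappa)$, we have $\theta_-=\theta_+$. There, accuracy $O(s^{-1/2})$ is attainable uniformly in $K$ if and only if $\Lambda r\le1$.*

*Proof.* The upper bounds follow from

$$\min\{\Lambda^K/s,\bar r^K\}\le(\Lambda^K/s)^{\theta_-}(\bar r^K)^{1-\theta_-}=s^{-\theta_-}.$$

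For the lower bounds, take $K=\lceil\ln s/\ln(\Lambda/r)\rceil$ in Theorem 2, with $\eta$ arbitrarily small. In case $\mathcal P$, the conditions $\Lambda>1$ and $h\le1/4$ force $m<1/400$ by (A.1), so $\bar r=r$. Finally, $\theta_+\ge1/2$ is equivalent to $\Lambda r\le1$. □

One can also compensate for instability by inflating the empirical residual. For every $x$,

$$\|\mathbb B(x)\|\le\kappa\|x-x^\star\|\le\frac\kappa\mu\big(\|\hat B_s(x)\|+\|\hat B_s(x^\star)\|\big),\tag{17}$$

and $\|\hat B_s(x^\star)\|\le M/\sqrt{s\delta}$ with probability at least $1-\delta$. This estimate uses nothing about EG. Nevertheless, its leading constant is optimal past the second threshold.

**Corollary 2.** *Consider bounds $\|\mathbb B(x^K)\|\le A\|\hat B_s(x^K)\|+A'/\sqrt s$, with constants $A,A'\ge0$, that hold with probability at least $1-\delta$ for each admissible game and each $s,K$. If $\Lambda\bar r\le1$, such a bound exists with $A=1$. If $\Lambda r>1$, one exists if and only if $A\ge\kappa/\mu$.*

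*Proof.* The existence claims follow from (14) and (17). Suppose $\Lambda r>1$ and $A<\kappa/\mu$, and take $K$ as in the proof of Corollary 1. Since $\theta_+<1/2$, we can choose $\eta$ in Theorem 1 so that $(1-\eta)\kappa/\mu>A$ and $\varrho\sqrt s\to\infty$. For large $s$, the bound then fails for $\mathbb B_1$ on the whole event (16). □

**Remark 3.** Fabiani and Franci (2026a) measure stability through the loss $\|x-\gamma O(x,\xi)\|$. Its worst-case uniform stability lies between $(1-h)\beta(s,K)$ and $(1+h)\beta(s,K)$. The upper bound is Lipschitz continuity. For the lower bound, translate the game so that the loss vanishes at one of the two outputs. Thus stability of order $1/s$ for this loss, uniformly in $K$, holds for $\gamma<\gamma^\star$ and fails for every $\gamma\in(\gamma^\star,1/\kappa)$. The latter range contains more than half of the interval $(0,2\mu/\kappa^2)$.

## 4. Illustrative example

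Table 2 evaluates the exponents of Corollary 1 for general games.

**Table 2.** Bounds on the stability exponent in case $\mathcal M$, rounded outwards.

| $\kappa/\mu$ | $\gamma$ | $\Lambda^2$ | $\theta_-$ | $\theta_+$ |
|---|---|---|---|---|
| 10 | $\mu/\kappa^2$ | 1.0099 | 0.667 | 0.669 |
| 10 | $2\mu/\kappa^2$ | 1.08 | 0.337 | 0.340 |
| 10 | $1/(2\kappa)$ | 1.6875 | 0.150 | 0.157 |
| 100 | $1/(2\kappa)$ | 1.8 | 0.0165 | 0.0167 |

In the first row, stability of order $1/s$ is already lost, but (14) still has accuracy $O(s^{-1/2})$ for every $K$. In the other rows, no certificate does.

The loss of accuracy is transient. In the third row, Theorem 2 gives accuracy $O(s^{-1/2})$ for $K\le1.9\ln s$ and for $K\ge10.9\ln s$. It rules this accuracy out for $K=\lceil t\ln s\rceil$ with any fixed $t\in[2,10.2]$. This window covers most of the iterations needed, in the worst case, to bring the optimization error down to $s^{-1/2}$.

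For potential games with $\kappa/\mu=1000$ and $\gamma=1/(4\kappa)$, inequality (A.2) gives $\Lambda^2>1.0014$, so the exact exponent is below $0.27$. With the same step-size, gradient descent is a contraction, and hence has stability $O(1/s)$ for all $K$ by the argument of Hardt et al. (2016).

These comparisons concern exponents only. The games of Theorem 1 depend on $s$ and $K$, their dimension grows linearly with $s$, and the constant $c$ obtained in the proof is very small.

## 5. Conclusion

Strong monotonicity and linear convergence do not ensure that intermediate EG iterates can be certified at the usual statistical rate from the record of the run. Under our standing assumptions, the condition $\Lambda=1$ marks the exact loss of stability of order $1/s$. When $\Lambda r>1$, the accuracy $s^{-1/2}$ is lost as well, and the elementary factor $\kappa/\mu$ in (17) cannot be improved.

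For potential games with $\gamma\le1/(4\kappa)$, the exponents are exact. Closing the gap between $r$ and $\bar r$ in the remaining cases is open, as is the best accuracy when the dimension grows more slowly than $s$.

## Appendix A. On the condition ensuring contraction in potential games

For $a,b\in\mathcal S_{\mathcal P}$,

$$|1-a(1-b)|^2=1-2\operatorname{Re}a\,(1-\operatorname{Re}b)-2\operatorname{Im}a\operatorname{Im}b+|a|^2|1-b|^2 .$$

The disc constraints give $\operatorname{Re}b\le h$, $|\operatorname{Im}b|\le h/2$, $|1-b|\le1$ and $|a|^2\le h\operatorname{Re}a$. The expression is therefore at most $1-(2-3h)\operatorname{Re}a+h|\operatorname{Im}a|$. They also give $\operatorname{Re}a\ge m+(\operatorname{Im}a)^2/h$. For $h<2/3$, maximizing over $\operatorname{Im}a$ yields

$$\Lambda^2\le1-(2-3h)m+\frac{h^3}{4(2-3h)}.\tag{A.1}$$

For a lower bound, take

$$b=\frac{h+m}2-\mathrm i\,\frac{h-m}2,\qquad a=m+(h-m)\frac{q^2+\mathrm iq}{1+q^2},\qquad q=\frac h4 .$$

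Both points lie on the boundary of $\mathcal S_{\mathcal P}$, and $\operatorname{Re}a\le m+h^3/16$. Hence

$$\Lambda^2\ge1-2m-\frac{h^3}8+\frac{h(h-m)^2}{4(1+h^2/16)}.\tag{A.2}$$

To derive Table 1, fix $\alpha$ and let $\kappa/\mu\to\infty$. In both rows, $\ln(1/r)\sim\ln(1/\bar r)\sim m$.

In case $\mathcal P$ with $\gamma=\alpha\sqrt{\mu/\kappa^3}$, we have $h^3=\alpha^2m$, and (A.1)–(A.2) give

$$\ln\Lambda=(\alpha^2/16-1+o(1))\,m .$$

In case $\mathcal M$ with $\gamma=\alpha\mu/\kappa^2$, we have $h^2=\alpha m$, and (4) gives

$$\ln\Lambda=(3\alpha/2-1+o(1))\,m .$$

The entries of the table now follow from Theorem 2 and Corollary 1.
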